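\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newenvironment{roadmap}{\begin{quote}\small\textbf{Roadmap.} }{\end{quote}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\Gen}{\mathcal G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\title{Noise Replaces Dimension: Moment Access and the Sample Cost\\
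of Learning Any Lipschitz Generator in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study score learning when the hidden structure is an arbitrary
$L$-Lipschitz map from a $k$-dimensional Gaussian into $\R^d$. Existing sample
bounds for this class are exponential in $k$. We show that the diffused law at
noise level $\sigma$ can be learned to Kullback--Leibler error $\varepsilon$
from $(2k)^{O(\lambda\log^3(2k\lambda/\varepsilon))}$ clean points, where
$\lambda=\max\{1,L^2/\sigma^2\}$. The same bound holds for the score error
integrated over all higher noise levels. It does not involve $d$, and at a
fixed noise level it is quasi-polynomial in $k$. A lower bound shows that the
logarithm of the sample complexity is $\min\{\lambda,k\}$ up to logarithmic
factors.

The proof rests on a general form of moment access. Under a Poincar\'e
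inequality and at high noise, the Bayes denoiser is exponentially close to a
low-degree polynomial. Conditioning on a blurred latent vector brings every
noise level into that regime. A learner that sees the latent vectors of its
training points therefore runs in quasi-polynomial time. A learner that does
not see them needs only polynomially more data, but our estimator for it is
inefficient. Unconditional denoisers can require degree $\Omega(d)$, and
computing them can break local pseudorandom generators.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, score estimation, Lipschitz
generators, Poincar\'e inequality, sample complexity

\section{Introduction}\label{sec:intro}

A diffusion model learns to recover a clean point $X$ from a noisy view
$X+\sqrt s\,Z$, at all noise variances $s$ above some floor $\sigma^2$. For
general data in $\R^d$ this takes exponentially many examples. The usual
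explanation of its success is hidden structure: the data are a function of a
simpler latent vector.

For linear structure the costs are understood in some detail.
Wang~\cite{wang} shows that correlations of the denoising residual with
polynomial fields are moment queries, and derives a hierarchy of costs for one
hidden non-Gaussian direction. For nonlinear structure the standard model is
$X=G(g)$, with $g$ a Gaussian or uniform vector in $\R^k$ and $G$ Lipschitz or
smooth. The known guarantees replace $d$ by $k$ but remain exponential in $k$
\cite{schreuder,chae,yakovlev}. They are informative only when the latent
dimension is at most logarithmic in the sample size. We ask:

\begin{quote}
\emph{When the hidden structure is nonlinear and high-dimensional, how many
clean points does a diffusion model need, and when do low-order moments give
access to it?}
\end{quote}

We take $g\sim N(0,I_k)$ and assume only that $G$ is $L$-Lipschitz. This covers
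generator networks of any width and depth with that Lipschitz constant. The
data may be singular and their support may fold back on itself. Nothing is
assumed about the score.

One would expect an exponential cost even when $\sigma$ is comparable to $L$. A
noisy view can carry order $k$ bits about $X$, so memorizing the data takes
$e^{\Omega(k)}$ points. Approximating $G$ looks no better. Truncating its
Hermite series at degree $D$ can leave squared error of order $L^2k/D$, so error
$\sigma^2$ calls for degree of order $k$. We show that the cost is nevertheless
quasi-polynomial.

\subsection{Main results}

Throughout, $\varepsilon\in(0,\frac12]$ is the accuracy and
\[
 \lambda=\max\{1,L^2/\sigma^2\},\qquad \ell=\log(2k\lambda/\varepsilon).
\]
We call $\lambda$ the signal-to-noise ratio. Table~\ref{tab} collects the
results.

\begin{table}[t]
\centering\small
\caption{Costs of learning down to noise variance $\sigma^2$. The main theorem
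is in the first row. Exact hypotheses are in the cited statements.}
\label{tab}
\begin{tabular}{p{6.3cm}p{5.9cm}l}
\toprule
Learner & Cost & Result\\
\midrule
\multicolumn{3}{l}{\emph{$L$-Lipschitz generator with $k$ latent variables}}\\
Clean points only, unlimited computation & $(2k)^{O(\lambda\ell^3)}$ points &
Thm.~\ref{thm:main}\\
Every estimator, $288\le\lambda\le k/\log^2k$ &
$e^{\Omega(\lambda\log^2(k/\lambda))}$ points & Thm.~\ref{thm:lower}\\
Weighted least squares, given latent vectors &
$(2k)^{O(\lambda\ell^3)}(2d)^{O(\ell)}$ operations & Thm.~\ref{thm:codes}\\
Unconditional polynomial denoiser & degree $\Omega(d)$ at constant $\lambda$ &
Prop.~\ref{prop:barrier}\\
\midrule
\multicolumn{3}{l}{\emph{Any law with Poincar\'e constant $\theta$}}\\
Least squares, centered data, $\sigma^2\ge C\theta\log(d/\varepsilon)$ &
$(d/\varepsilon)^{O(\log(d/\varepsilon))}$ operations & Cor.~\ref{cor:ls}\\
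Every estimator, $\sigma^2\le c\theta/\log^2d$ & $e^{\Omega(d/\log d)}$ points &
Prop.~\ref{prop:poincare}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
The main result is that $(2k)^{O(\lambda\ell^3)}$ clean points suffice to learn
any Lipschitz generator's diffused law and scores, in any ambient dimension
(Theorem~\ref{thm:main}). The linear dependence of the exponent on $\lambda$ is
optimal up to logarithms, and no polynomial in $k$ suffices at a fixed small
noise level (Theorem~\ref{thm:lower}). So the exponent of the sample cost is
set by the signal-to-noise ratio until that ratio reaches the latent
dimension. Mixtures of $K$ generators cost a further factor $K\log(2K)$
(Corollary~\ref{cor:mix}).

The proof has three parts. First, if the data have Poincar\'e constant $\theta$
and the noise variance is at least $16\theta(J+1)$, then polynomials of degree
$J$ approximate the denoiser with relative error $2^{-J-1}$, in every dimension
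(Theorem~\ref{thm:poly}). Second, conditioning on a slightly blurred latent
vector $b$ makes the Poincar\'e constant this small. The conditional moments are
smooth in $b$, and $b$ is Gaussian, so both can be handled at quasi-polynomial
cost (Theorem~\ref{thm:codes}). Third, this construction uses the latent vectors
only through an array of integers. A learner without them can average over all
arrays. The map $G$ is never estimated.

Two examples delimit the method. Without conditioning, moments of order up to
$cd$ can miss a constant fraction of the denoising gain, and computing the
denoiser can be cryptographically hard (Proposition~\ref{prop:barrier}). A
Poincar\'e inequality alone does not give the main theorem
(Proposition~\ref{prop:poincare}).

\subsection{Related work}

\paragraph{Hidden structure and the denoising loss.}
Wang~\cite{wang} and Bardone, Merger and Goldt~\cite{bardone} study how
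particular denoisers detect a hidden direction through its first non-Gaussian
moment. We take from \cite{wang} the view of denoising as moment access, the
averaging of the loss over all views of a clean point, and the separate
accounting of resources. Their sample bounds are polynomial, and sharper than
ours on their models. Our results concern the whole score of a nonparametric
class.

\paragraph{Rates for generators and scores.}
Bounds for smooth generators \cite{schreuder,chae,yakovlev} and for diffusion
models on subspaces \cite{oko,chenlow} are exponential in the intrinsic
dimension. The general bounds for smoothed empirical measures \cite{goldfeld}
and Lipschitz scores \cite{wibisono} are exponential in the ambient dimension.
The exponential is known to disappear for special classes, such as
log-densities of Barron type \cite{cole} and mixtures of few Gaussians
\cite{gatmiry,tuan}. A Lipschitz generator can need $e^{\Omega(k)}$ Gaussians of
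variance $\sigma^2$ to be approximated. We know of no earlier subexponential
bound in total variation for this class.

\paragraph{Polynomial approximation and heat flow.}
Scalar Lipschitz functions can be learned to fixed accuracy under Gaussian-like
measures from polynomially many samples \cite{bizeul}. The Gaussian rate of
polynomial approximation was recently extended to strongly log-concave measures
\cite{gaussrate}. The posterior-mean operator that we bound is studied for
log-concave laws in \cite{kp}. Moment matching controls smoothed distances as
the noise tends to infinity \cite{chenweed}, and the preprint \cite{easier}
also connects heat flow and moments to distribution learning. Our laws need not
be log-concave, and their low-order moments need not determine them. The
iterated Poincar\'e bound for Appell polynomials in our proof is known: see
Liu and Li~\cite{liuli} and, earlier, Kothari and Steinhardt~\cite{ks}.

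\paragraph{Conditioning, aggregation and hardness.}
Conditioning a diffusion on a representation is used in practice \cite{rcg}.
Our sampler is analysed by the Girsanov and martingale arguments of
\cite{chensampling,benton}. Describing a law by a few sample points and a few
bits is the compression method of Ashtiani et al.~\cite{ashtiani}, and we
aggregate as in Yang and Barron~\cite{yb}. Local pseudorandom generators were
used to build hard generative networks in \cite{cllm}, and Song~\cite{song}
gives another cryptographic barrier to score estimation. Our lower bounds use
Gaussian random fields as encoders, as in \cite{fyodorov}, and random lattice
characters, as in \cite{ar}.

\section{Setting, learners and resources}\label{sec:setting}

\subsection{Noisy views and scores}

For $X\sim P_0$ on $\R^d$ and an independent $Z\sim N(0,I_d)$, let
$Y_s=X+\sqrt s\,Z$. Write $P_s$ and $p_s$ for its law and density, and
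$m_s(y)=\E[X\mid Y_s=y]$ for the denoiser. Up to scaling, $Y_s$ is the
Ornstein--Uhlenbeck view at the time $t$ with $s=e^{2t}-1$. By Tweedie's formula,
$\nabla\log p_s(y)=(m_s(y)-y)/s$.

An estimate $\widehat P$ of $P_{\sigma^2}$ also estimates all later scores. Let
$\widehat p_s$ be the density of $\widehat P*N(0,(s-\sigma^2)I)$. For laws with
finite second moments, Verd\'u's identity \cite{verdu} reads
\begin{equation}\label{eq:verdu}
 \KL(P_{\sigma^2}\|\widehat P)=\frac12\int_{\sigma^2}^\infty
 \E\bigl|\nabla\log\widehat p_s(Y_s)-\nabla\log p_s(Y_s)\bigr|^2\,ds .
\end{equation}
Rescaling the data changes neither side, so we often set $\sigma=1$.

\paragraph{Hermite notation.}
Vectors and tensors carry the Euclidean norm $|\cdot|$. The letters $c,C$ denote
positive absolute constants. The orthonormal Hermite basis of $L^2(N(0,I_k))$
is $(H_\beta)$, and $|\beta|$ is the degree of $H_\beta$. The Hermite tensors are
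defined by
$e^{\ip\zeta z-|\zeta|^2/2}=\sum_j\ip{\He_j(z)}{\zeta^{\otimes j}}/j!$. We use the
following standard facts \cite{odonnell}. For $v\in L^2(N(0,I))$,
\begin{equation}\label{eq:parseval}
 \|v\|_2^2=\sum_{j\ge0}\frac1{j!}\bigl|\E\,v(Z)\He_j(Z)\bigr|^2 .
\end{equation}
If $v$ is a polynomial of degree at most $J$, then
\begin{equation}\label{eq:hyper}
 \E\,v\He_j=\E\nabla^jv,\qquad \|\nabla v\|_2^2\le J\|v\|_2^2,\qquad
 \|v\|_4^2\le3^J\|v\|_2^2 .
\end{equation}

\subsection{Data classes}

\begin{assumption}[Lipschitz generator]\label{ass}
Clean data are $X=G(g)$, where $g\sim N(0,I_k)$ and $G:\R^k\to\R^d$ is an unknown
map with $|G(g)-G(g')|\le L|g-g'|$ for all $g,g'$. The set of such laws is
$\Gen(k,L)$.
\end{assumption}

Uniform latent vectors on a cube are Lipschitz images of Gaussians, and so are
strongly log-concave ones \cite{caffarelli}. Hence they are covered. So are the
mixture models of \cite{wang} in both regimes, with $L$ independent of the
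dimensions, because the one-dimensional mixture used there is a Lipschitz image
of $N(0,1)$.

A law $\mu$ has \emph{Poincar\'e constant at most $\theta$} if
$\Var_\mu f\le\theta\,\E_\mu|\nabla f|^2$ for all locally Lipschitz
$f\in L^2(\mu)$. Then $|X|-\E|X|$ has $L^p$ norm at most $Cp\sqrt\theta$ for all
$p\ge1$ \cite{bgl}. The Gaussian Poincar\'e inequality gives $\theta\le L^2$ on
$\Gen(k,L)$.

\subsection{Learners}

We count clean points and arithmetic operations. A learner \emph{with latent
access} sees the pairs $(g^{(i)},X^{(i)})$. All other learners see only the
$X^{(i)}$. Learners know $k$, $L$, $\sigma$ and $\varepsilon$.

All our learners are built from one least-squares fit. For a finitely supported
signed measure $\nu$ on $\R^d$, let $\LS_{J,s}(\nu)$ minimize the denoising loss
\begin{equation}\label{eq:ls}
 \int\E_Z\bigl|x-q(x+\sqrt s\,Z)\bigr|^2\,\nu(dx)
\end{equation}
over polynomial fields $q:\R^d\to\R^d$ of degree at most $J$. If the quadratic
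part of \eqref{eq:ls} is not positive definite, set $\LS_{J,s}(\nu)=0$. The fit
solves a linear system of size $(2d)^{O(J)}$, whose entries are explicit in the
moments of $\nu$.

\section{Moment access: at high noise the denoiser is a polynomial}
\label{sec:poly}

For Gaussian data, Mehler's formula says that denoising damps high degrees
geometrically. The next theorem gives a similar conclusion for every law with a
Poincar\'e inequality.

\begin{theorem}[Polynomial denoisers]\label{thm:poly}
Let $X\sim\mu$ have Poincar\'e constant at most $\theta$, let $J\ge0$ be an
integer, and let $s\ge16\theta(J+1)$. For every $f\in L^2(\mu)$ there is a
polynomial $q$ of degree at most $J$ with
\[
 \E\bigl(\E[f(X)\mid Y_s]-q(Y_s)\bigr)^2\le4^{-(J+1)}\Var_\mu f .
\]
\end{theorem}

The noise variance is compared with $\theta$, although $\E|X-\E X|^2$ can be
$\theta d$. A Taylor expansion of the likelihood ratio would need a degree or a
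noise level polynomial in $d$. Here logarithmic values of both give
inverse-polynomial error for the whole vector $m_s$.

The best polynomial depends on finitely many moments, and it does so stably.

\begin{lemma}[Approximate moments suffice]\label{lem:stable}
Let $J\ge1$ and $R\ge1$. Let $X\sim\mu$ have Poincar\'e constant at most
$1/(16(J+1))$ and $\E|X|^2\le R^2$. Suppose that
\begin{equation}\label{eq:tau}
 \Bigl|\int x^{\otimes j}\,d(\nu-\mu)\Bigr|\le\tau:=\tfrac1{32}(54JR^2)^{-J}
 \qquad(0\le j\le2J).
\end{equation}
Then $\E|\LS_{J,s}(\nu)(Y_s)-m_s(Y_s)|^2\le4^{-J}R^2$ for every $s\ge1$.
\end{lemma}

\begin{corollary}[Least squares at high noise]\label{cor:ls}
Let $\mu$ be as in Lemma~\ref{lem:stable}, and let $\nu$ be the empirical law of
$n\ge(2JR)^{CJ}/\delta$ clean points. With probability at least $1-\delta$, the
conclusion of the lemma holds for all $s\ge1$.
\end{corollary}

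\section{A blurred latent vector restores moment access at low noise}
\label{sec:codes}

Theorem~\ref{thm:poly} applies to a generator only when the noise exceeds the
signal. To reach lower noise we shrink the signal by conditioning. Set
$\sigma=1$ and split the latent vector as
\[
 g=\rho b+\sqrt\eta\,g',\qquad \eta=\frac1{16\lambda(J+1)},\qquad
 \rho=\sqrt{1-\eta},
\]
with independent standard Gaussians $b$ and $g'$. Given $b$, the law of $X$ has
Poincar\'e constant at most $\lambda\eta=1/(16(J+1))$. Its moments are Gaussian
smoothings of functions of $g$, so their Hermite coefficients in $b$ decay
geometrically, however rough $G$ is.

The following sampler is built from clean points $X^{(0)},\dots,X^{(N)}$ and an
array $a=(a_{i\beta})$, indexed by $1\le i\le N$ and
$\beta\in\mathcal B=\{\beta:|\beta|\le D\}$.
\begin{enumerate}
\item \emph{Weights.} Put $x_i=X^{(i)}-X^{(0)}$. For $b\in\R^k$ define the signed
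measure
\[
 \nu_b=\frac1N\sum_{i=1}^N\Bigl(\sum_{\beta\in\mathcal B}
 \rho^{|\beta|}H_\beta(b)\,a_{i\beta}\Bigr)\delta_{x_i}.
\]
\item \emph{Denoiser.} Let $f_s(b,y)$ be the projection of
$\LS_{J,s}(\nu_b)(y)$ onto the ball of radius $R$ about the origin.
\item \emph{Generation.} Draw $b\sim N(0,I_k)$. Starting from $V_0=0$, iterate
\[
 V_{i+1}=V_i+T^{-1}f_{T/i}(b,TV_i/i)+T^{-1/2}Z_i\qquad(0\le i<T),
\]
with fresh $Z_i\sim N(0,I_d)$ and with the drift omitted at $i=0$. Return
$X^{(0)}+V_T$.
\end{enumerate}
Let $Q_a$ be the law of the output. A learner with latent access uses the array
$a^\ast$, where $a^\ast_{i\beta}$ rounds $H_\beta(g^{(i)})$ up or down to an
integer, independently and without bias. The rounding is needed only in the
next section.

\begin{theorem}[Learning with latent access]\label{thm:codes}
There are parameters $R$, $J\le C\ell$, $D\le C\lambda\ell^3$,
$T=\lceil2\lambda k/\varepsilon\rceil$ and $N\le(2k)^{C\lambda\ell^3}$,
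depending only on $k,\lambda,\varepsilon$, such that under Assumption~\ref{ass}
\[
 \E\,\KL(P_{\sigma^2}\|Q_{a^\ast})\le\varepsilon .
\]
Computing $a^\ast$ and drawing from $Q_{a^\ast}$ takes
$(2k)^{O(\lambda\ell^3)}(2d)^{O(\ell)}$ arithmetic operations and random draws.
\end{theorem}

\section{Clean points alone: the exponent is the signal-to-noise ratio}
\label{sec:main}

The array $a^\ast$ has $O(N|\mathcal B|)$ bits on average, a number that does not
involve $d$. A learner without latent access can put a prior on integer arrays
and let further data weight the samplers $Q_a$.

\begin{theorem}[Main theorem]\label{thm:main}
For all $d,k\ge1$, $L,\sigma>0$ and $\varepsilon\in(0,\frac12]$, there is an
estimator $\widehat P$ that uses
\[
 n\le(2k)^{C\lambda\log^3(2k\lambda/\varepsilon)}
\]
clean points and satisfies
$\E\,\KL(P_{\sigma^2}\|\widehat P)\le\varepsilon$ for every $P_0\in\Gen(k,L)$.
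Its scores satisfy
\[
 \int_{\sigma^2}^\infty
 \E\bigl|\nabla\log\widehat p_s(Y_s)-\nabla\log p_s(Y_s)\bigr|^2\,ds
 \le2\varepsilon ,
\]
where the expectation includes the training data.
\end{theorem}

The bound is quasi-polynomial in $k/\varepsilon$ whenever $L/\sigma$ is
polylogarithmic. At inverse-polynomial accuracy it stays subexponential in $k$
up to $L/\sigma=k^{1/2-\delta}$, for any fixed $\delta>0$.

Say that an estimator \emph{learns a class at level $\sigma$} if
$\TV(\widehat P,P_{\sigma^2})\le\frac14$ with probability at least $\frac23$ for
every $P_0$ in the class.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge k\ge C$ and $288\le\lambda\le k/\log^2k$. Every estimator that learns
$\Gen(k,L)$ at level $\sigma$ uses at least $\exp\{c\lambda\log^2(k/\lambda)\}$
clean points.
\end{theorem}

For fixed $\lambda\ge288$ the optimal sample size $n^\ast$ thus lies between
$k^{\Omega(\log k)}$ and $k^{O(\log^3k)}$. For large $\lambda$, the classical bound
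$(2k\lambda)^{O(k)}$ for the smoothed empirical measure takes over
\cite{schreuder}. The class grows with $L$, so for all $\lambda\ge288$ and
$d\ge k\ge C$,
\[
 \frac{c\min\{\lambda,k\}}{\log^2k}\le\log n^\ast\le
 C\min\{\lambda,k\}\log^4(k\lambda).
\]

A single Lipschitz generator cannot produce widely separated modes. Mixtures
can, and they are hardly more expensive.

\begin{corollary}[Mixtures]\label{cor:mix}
Let $P_0$ be a mixture of $K$ laws in $\Gen(k,L)$, with arbitrary unknown
weights. Some estimator attains $\E\,\TV(\widehat P,P_{\sigma^2})\le\varepsilon$
from $K\log(2K)\,(2k)^{C\lambda\ell^3}$ unlabelled clean points.
\end{corollary}

\section{Neither the conditioning nor the generator can be dropped}
\label{sec:limits}

Call $\Gamma:\{\pm1\}^{d/2}\to\{\pm1\}^d$ \emph{$\Delta$-local} if each output
reads at most $\Delta$ inputs and each input is read by at most $\Delta$ outputs.

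\begin{proposition}[Barriers for unconditional denoisers]\label{prop:barrier}
For each $\Delta$-local $\Gamma$ there are a law
$P_0\in\Gen(3d/2,10^3(\Delta+1)^2)$ on $[-1,1]^d$ and a noise variance
$s\in[\frac1{20},5]$ with the following properties.
\begin{enumerate}
\item If the outputs of $\Gamma$ on a uniform seed are $2J$-wise independent and
uniform, $J\ge1$, then every polynomial field $q$ of degree at most $J$ has
$\E|q(Y_s)-m_s(Y_s)|^2\ge d/50$.
\item Any $f$ with $\E|f(Y_s)-m_s(Y_s)|^2\le d/100$ gives a test that
distinguishes the output of $\Gamma$ from a uniform string with advantage
$1/400$. The test uses one evaluation of $f$ and $O(\Delta d)$ further operations
and random draws.
\end{enumerate}
\end{proposition}

Part~1 holds with $\Delta=6$ and $J=\lfloor cd\rfloor$ for infinitely many $d$.
Indeed, there are $(3,6)$-regular binary codes of length $d$ with distance linear
in $d$ \cite{gallager}. Let output $j$ be the product of the seed bits marked by
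column $j$ of the parity-check matrix. Part~2 applies to local pseudorandom
generators, whose existence is a standard conjecture \cite{goldreich,aik}. For
the same laws, the conditional denoisers of Theorem~\ref{thm:codes} have degree
$O(\log(d/\varepsilon))$ in $y$ before projection and take quasi-polynomial time
to evaluate.

One might hope that the main theorem needs only the Poincar\'e inequality. It
needs more.

\begin{proposition}[A Poincar\'e inequality is not enough]\label{prop:poincare}
For $d\ge C$, every estimator that learns at level $\sigma$ all laws on $\R^d$
with Poincar\'e constant at most $C\sigma^2\log^2d$ uses at least
$\exp(cd/\log d)$ clean points.
\end{proposition}

With Corollary~\ref{cor:ls}, this shows that the cost for the Poincar\'e class
jumps from quasi-polynomial to nearly exponential within a polylogarithmic range
of noise levels. For Lipschitz generators the exponent grows only in proportion
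to $1/\sigma^2$, up to logarithms.

\section{Discussion}

At a positive noise level, a high-dimensional Lipschitz generator does not
force an exponential sample size. Its diffused law is determined, up to small
error, by conditional moments of logarithmic order, and these are smooth
functions of a Gaussian vector. Latent access changes the sample bounds in this
paper only polynomially. Its main effect is to replace an exhaustive search by
least squares.

The estimator of Theorem~\ref{thm:main} is not efficient.
Proposition~\ref{prop:barrier} rules out efficient unconditional denoisers under
a cryptographic conjecture, but it does not rule out an efficient learner that
returns another kind of sampler. At fixed $\lambda$, our upper and lower bounds
differ by a factor $\log^2k$ in the exponent, and the constants are not
practical. We prove nothing about gradient training, so the conjecture on SGD in
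\cite{wang} is not addressed. We also leave open whether a logarithmic Sobolev
inequality can replace Assumption~\ref{ass}.

\appendix
\section*{Guide to the appendices}

The main theorem follows the chain Theorem~\ref{thm:poly},
Lemma~\ref{lem:stable}, Theorem~\ref{thm:codes}, Theorem~\ref{thm:main}.
Appendix~\ref{app:poly} proves the first two, and Appendix~\ref{app:upper} proves
the last two and the mixture bound. Appendix~\ref{app:lower} contains the three
lower bounds and can be read separately.

\section{Proofs for Section~\ref{sec:poly}}\label{app:poly}

\subsection{Proof of Theorem~\ref{thm:poly} (polynomial denoisers)}

\begin{roadmap}
By duality, we must show that Gaussian smoothing nearly annihilates any $h$ that
is orthogonal to low-degree polynomials. The Poincar\'e inequality bounds each
derivative of the smoothed function by its mean and the next derivative.
Orthogonality bounds the mean by derivatives of no higher order. A maximum
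principle closes the recursion.
\end{roadmap}

Translate and rescale so that $\E X=0$ and $s=1$. Then
$16\theta(J+1)\le1$, and we may take $\theta>0$. Write $Y=X+Z$.

\step{Step 1: duality}
Let $h$ satisfy $\E h(Y)^2=1$ and $\E h(Y)q(Y)=0$ for all polynomials $q$ of
degree at most $J$. Put $\psi(x)=\E h(x+Z)$. Then $\E\psi(X)=0$, and
\[
 \E\bigl[h(Y)\,\E[f(X)\mid Y]\bigr]=\E[\psi(X)f(X)]
 \le\|\psi\|_{L^2(\mu)}\sqrt{\Var_\mu f}.
\]
The supremum of the left side over such $h$ is the distance from
$\E[f(X)\mid Y]$ to the polynomials of degree at most $J$. So it suffices to prove
$\|\psi\|^2_{L^2(\mu)}\le4^{-(J+1)}$.

By Jensen's inequality, the density of $Y$ is at least $e^{-\E|X|^2/2}$ times the
standard Gaussian density. Hence $h\in L^2(N(0,I))$, the function $\psi$ is smooth
on $\R^d$, and $\nabla^j\psi(x)=\E[h(x+Z)\He_j(Z)]$. By \eqref{eq:parseval},
\begin{equation}\label{eq:apriori}
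 \alpha_j^2:=\E|\nabla^j\psi(X)|^2\le j!\qquad(j\ge0).
\end{equation}

\step{Step 2: Appell tensors}
Define symmetric tensors $A_i(x)$, whose entries are polynomials of degree at
most $i$, by the formal series
\[
 \frac{e^{\ip\zeta x}}{\E e^{\ip\zeta X}}
 =\sum_{i\ge0}\frac1{i!}\ip{A_i(x)}{\zeta^{\otimes i}}.
\]
Then $A_0=1$ and $\E A_i(X)=0$ for $i\ge1$. For a symmetric tensor $S$ we have
$\partial_l\ip S{A_i}=i\ip{S_l}{A_{i-1}}$, where $S_l$ fixes the first index to
$l$. Since $\sum_l|S_l|^2=|S|^2$, induction with the Poincar\'e inequality gives
$\E\ip S{A_i(X)}^2\le(i!)^2\theta^i|S|^2$.

Let $i\ge1$, let $v\in L^2(\mu)$ be smooth, and take $S=\E[v(X)A_i(X)]$. Then
\[
 |S|^2=\E\bigl[(v-\E v)\ip S{A_i}\bigr]
 \le\sqrt\theta\,\|\nabla v\|_{L^2(\mu)}\;i!\,\theta^{i/2}|S| .
\]
Apply this to each entry of $\nabla^j\psi$ and sum the squares:
\begin{equation}\label{eq:appell}
 \bigl|\E[A_i(X)\otimes\nabla^j\psi(X)]\bigr|\le i!\,\theta^{(i+1)/2}\alpha_{j+1}
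 \qquad(i\ge1,\ j\ge0).
\end{equation}

\step{Step 3: orthogonality}
The product of the generating series of $A_i(x)$ and $\He_i(z)$ depends only on
$x+z$. Therefore the symmetrization of
$\sum_{i=0}^j\binom jiA_i(x)\otimes\He_{j-i}(z)$ is a polynomial of degree at most
$j$ in $x+z$. For $j\le J$ it is orthogonal to $h$. Integrating over $Z$ first,
\[
 \sum_{i=0}^j\binom ji\operatorname{Sym}\E[A_i(X)\otimes\nabla^{j-i}\psi(X)]=0 .
\]
The term $i=0$ is $\E\nabla^j\psi(X)$. Symmetrization does not increase norms, and
$\binom jii!\le j^i$. So \eqref{eq:appell} gives
$|\E\nabla^j\psi(X)|\le\sum_{i=1}^jj^i\theta^{(i+1)/2}\alpha_{j-i+1}$. The
Poincar\'e inequality gives
$\alpha_j\le|\E\nabla^j\psi(X)|+\sqrt\theta\,\alpha_{j+1}$. In terms of
$u_j=(2\sqrt\theta)^j\alpha_j$, these two bounds read
\[
 u_j\le\frac12u_{j+1}+\frac12\sum_{i=1}^j(2j\theta)^i\,u_{j-i+1}
 \qquad(0\le j\le J).
\]

\step{Step 4: maximum principle}
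Let $u=\max_{j\le J}u_j$, which is finite by \eqref{eq:apriori}. Since
$2j\theta\le\frac18$, we get $u\le\frac12\max\{u,u_{J+1}\}+\frac1{14}u$. This
forces $u\le u_{J+1}$. Thus
\[
 \alpha_0^2=u_0^2\le u_{J+1}^2\le(4\theta)^{J+1}(J+1)!\le4^{-(J+1)}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:stable} (approximate moments suffice)}

Fix $s\ge1$. Write $\|\cdot\|_\gamma$ for the norm of $L^2(N(0,sI))$ and
$\|\cdot\|$ for the norm of $L^2(\mu*N(0,sI))$. For fields $q,v$ of degree at most
$J$ put
\[
 \mathcal Q_\nu(q,v)=\int\E_Z\ip{q(x+\sqrt sZ)}{v(x+\sqrt sZ)}\,d\nu,\qquad
 \mathcal L_\nu(q)=\int\E_Z\ip x{q(x+\sqrt sZ)}\,d\nu,
\]
and likewise for $\mu$. Thus $\mathcal Q_\mu(q,q)=\|q\|^2$.

\step{Step 1: comparison of norms}
By \eqref{eq:hyper}, the operator $\ip x\nabla$ has $\|\cdot\|_\gamma$-norm at
most $|x|\sqrt J$ on fields of degree at most $J$. Taylor's formula
$q=\sum_{j\le J}(-\ip x\nabla)^jq(x+\cdot)/j!$ then gives
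$\|q\|_\gamma\le(1+|x|\sqrt J)^J\|q(x+\cdot)\|_\gamma$. Square this and integrate
over $\{|x|\le2R\}$, which has $\mu$-mass at least $\frac34$:
\begin{equation}\label{eq:norms}
 \|q\|_\gamma^2\le2(9JR^2)^J\|q\|^2 .
\end{equation}

\step{Step 2: perturbation of the loss}
A scalar polynomial $F$ of degree at most $2J$ satisfies
\[
 \E F(x+\sqrt sZ)=\sum_{j\le2J}\frac1{j!}\ip{\E\nabla^jF(\sqrt sZ)}{x^{\otimes j}},
 \qquad
 \sum_j\frac{s^j}{j!}|\E\nabla^jF(\sqrt sZ)|^2=\|F\|_\gamma^2 .
\]
By Cauchy--Schwarz and \eqref{eq:tau}, the integral of the first expression
against $\nu-\mu$ is at most $\sqrt e\,\tau\|F\|_\gamma$ in absolute value. For
$F=|q|^2$, applying \eqref{eq:hyper} to each coordinate gives
$\|F\|_\gamma\le3^J\|q\|_\gamma^2$. The same expansion for $q$ itself, now paired
with $x^{\otimes(j+1)}$, gives
$|(\mathcal L_\nu-\mathcal L_\mu)(q)|\le\sqrt e\,\tau\|q\|_\gamma$. Put
$\kappa=4\tau(27JR^2)^J=2^{-J-3}$. By \eqref{eq:norms} and polarization,
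\[
 |(\mathcal Q_\nu-\mathcal Q_\mu)(q,v)|\le\kappa\|q\|\|v\|,\qquad
 |(\mathcal L_\nu-\mathcal L_\mu)(v)|\le\kappa\|v\| .
\]
In particular $\mathcal Q_\nu$ is positive definite.

\step{Step 3: normal equations}
Let $\widehat q=\LS_{J,s}(\nu)$, and let $q^\ast$ be the orthogonal projection of
$m_s$ onto fields of degree at most $J$. Then $\|q^\ast\|\le R$,
$\mathcal Q_\nu(\widehat q,\cdot)=\mathcal L_\nu$ and
$\mathcal Q_\mu(q^\ast,\cdot)=\mathcal L_\mu$. For $v=\widehat q-q^\ast$,
\[
 (1-\kappa)\|v\|^2\le\mathcal Q_\nu(v,v)
 =(\mathcal L_\nu-\mathcal L_\mu)(v)+(\mathcal Q_\mu-\mathcal Q_\nu)(q^\ast,v)
 \le\kappa(1+R)\|v\| .
\]
So $\|v\|\le4\kappa R=2^{-J-1}R$. Theorem~\ref{thm:poly}, applied to each
coordinate of $X$, gives $\|m_s-q^\ast\|\le2^{-J-1}R$. The triangle inequality
finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:ls} (least squares at high noise)}

For $j\le2J$, the empirical mean of $X^{\otimes j}$ has mean squared error at most
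$\E|X|^{2j}/n\le(R+CJ)^{4J}/n$. By Markov's inequality, \eqref{eq:tau} fails with
probability at most $(2J+1)(R+CJ)^{4J}/(n\tau^2)\le\delta$.\qed

\section{Proofs of the upper bounds for generators}\label{app:upper}

Throughout this appendix $\sigma=1$, so $G$ is $\sqrt\lambda$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:codes} (learning with latent access)}

\begin{roadmap}
A Hermite expansion shows that $\nu_b$ has nearly the moments of the data given
$b$. Lemma~\ref{lem:stable} turns this into an accurate conditional denoiser, and
Girsanov's theorem turns that into an accurate sampler.
\end{roadmap}

Let $g=\rho b+\sqrt\eta g'$ be independent of the training data, and put
$x=G(g)-X^{(0)}$. Let $\mu_b$ be the law of $x$ given $(b,g^{(0)})$. It is a
$\sqrt{\lambda\eta}$-Lipschitz image of $g'$, so its Poincar\'e constant is at
most $1/(16(J+1))$. Write $m_s(b,\cdot)$ for its denoiser. Since
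$|x|^2\le\lambda|g-g^{(0)}|^2$, the moments of the chi-square law give
\begin{equation}\label{eq:moments}
 \E|x|^2\le2\lambda k,\qquad \E|x|^4\le12\lambda^2k^2,\qquad
 \max_{j\le2J}(\E|x|^{4j})^{1/2}\le\Lambda:=(2\lambda(k+8J))^{2J}.
\end{equation}

\step{Step 1: parameters}
With $\tau$ as in \eqref{eq:tau}, set
\begin{gather*}
 R^2=\frac{360\lambda^2k^2}\varepsilon,\qquad
 J=\Bigl\lceil\log_4\frac{6R^2}\varepsilon\Bigr\rceil,\qquad
 \Xi=\frac{48R^2(2J+1)\Lambda}{\tau^2\varepsilon},\\
 D=\lceil\eta^{-1}\log\Xi\rceil,\qquad
 N=\lceil2\cdot3^D|\mathcal B|\,\Xi\rceil .
\end{gather*}
Then $J=O(\ell)$, $\log\Xi=O(\ell^2)$ and $D=O(\lambda\ell^3)$. As
$|\mathcal B|\le(k+1)^D$, we have $N\le(2k)^{C\lambda\ell^3}$. Also
$T,|\mathcal B|\le N$. The sampler solves fewer than $T$ linear systems of size
$(2d)^{O(J)}$, which gives the operation count.

\step{Step 2: conditional moments}
Condition on $g^{(0)}$ and put $c_{j\beta}=\E[H_\beta(g)x^{\otimes j}\mid g^{(0)}]$.
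Mehler's formula $\E[H_\beta(g)\mid b]=\rho^{|\beta|}H_\beta(b)$ and the definition
of $\nu_b$ give
\[
 \int x^{\otimes j}d\mu_b=\sum_\beta\rho^{|\beta|}H_\beta(b)c_{j\beta},\qquad
 \int x^{\otimes j}d\nu_b=\sum_{\beta\in\mathcal B}\rho^{|\beta|}H_\beta(b)\,
 \frac1N\sum_{i=1}^Na^\ast_{i\beta}x_i^{\otimes j}.
\]
The tensors $a^\ast_{i\beta}x_i^{\otimes j}$ are conditionally independent over
$i$, with mean $c_{j\beta}$. Rounding adds at most $1$ to the conditional second
moment of $H_\beta(g^{(i)})$. So \eqref{eq:hyper}, \eqref{eq:moments} and
Cauchy--Schwarz give
$\E|a^\ast_{i\beta}x_i^{\otimes j}|^2\le(3^D+1)\Lambda$ for $j\le2J$. Moreover
$\sum_\beta\E|c_{j\beta}|^2=\E|x|^{2j}\le\Lambda$. By orthonormality in $b$,
\[
 \E\Bigl|\int x^{\otimes j}d(\nu_b-\mu_b)\Bigr|^2
 \le(1-\eta)^D\Lambda+\frac{2\cdot3^D|\mathcal B|\Lambda}N\le\frac{2\Lambda}\Xi
 \qquad(j\le2J).
\]
Let $\mathcal E$ be the event that \eqref{eq:tau} holds for $(\nu_b,\mu_b)$ and
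that $\int|x|^2d\mu_b\le R^2$. It depends only on $b$, the training data and the
rounding. By the inequalities of Markov and Jensen,
\begin{equation}\label{eq:bad}
 \Pr(\mathcal E^c)\le\frac{2(2J+1)\Lambda}{\tau^2\Xi}+\frac{\E|x|^4}{R^4}
 =\frac\varepsilon{24R^2}+\frac{\E|x|^4}{R^4}.
\end{equation}

\step{Step 3: denoising error}
Fix $s\ge1$, and evaluate $f=f_s$ and $m=m_s$ at $(b,x+\sqrt sZ)$. Let $\Pi$ be
the projection onto the ball of radius $R$, which is $1$-Lipschitz. On
$\mathcal E$, Lemma~\ref{lem:stable} bounds the conditional mean of $|f-\Pi m|^2$
by $4^{-J}R^2$. Off $\mathcal E$ we use $|f-\Pi m|\le2R$. Finally,
$\E|\Pi m-m|^2\le\E|m|^4/R^2\le\E|x|^4/R^2$. With \eqref{eq:bad},
\begin{equation}\label{eq:den}
 \E|f-m|^2\le2\cdot4^{-J}R^2+\frac\varepsilon3+\frac{10\,\E|x|^4}{R^2}
 \le\varepsilon .
\end{equation}

\step{Step 4: generation}
Condition on $b$, the training data and the rounding. Let $U_t=tx+W_t$ for
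$t\in[0,1]$, with $W$ an independent Brownian motion. Then
$U_1\sim\mu_b*N(0,I)$. By the innovation theorem \cite{liptser}, $U$ is a Brownian
motion with drift
\[
 M_t=\E[x\mid U_{[0,t]}]=m_{1/t}(b,U_t/t)
\]
in its own filtration, and $M$ is a square-integrable martingale.

Put $t_i=i/T$. The variable $V_T$ is the endpoint of a Brownian motion whose drift
on $[t_i,t_{i+1})$ is a bounded function of its position at $t_i$. Along the path
$U$ this drift is $F_i=f_{1/t_i}(b,U_{t_i}/t_i)$, with $F_0=0$. Girsanov's theorem
and data processing bound the divergence from the law of $U_1$ to that of $V_T$ by
\[
 \frac12\sum_{i<T}\int_{t_i}^{t_{i+1}}\E|M_t-F_i|^2\,dt .
\]
Now average over the conditioning. For $i\ge1$, the martingale property and
\eqref{eq:den} bound the integrand by
$\E|M_{t_{i+1}}|^2-\E|M_{t_i}|^2+\varepsilon$. For $i=0$ it is at most
$\E|M_{t_1}|^2$. The sum telescopes, and the total is at most
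$\frac12(\E|x|^2/T+\varepsilon)\le\varepsilon$. Mixing over $b$ does not increase
the divergence. After translation by $X^{(0)}$, the two mixtures are $P_1$ and
$Q_{a^\ast}$.\qed

\subsection{Proof of Theorem~\ref{thm:main} (main theorem)}

\step{Step 1: the estimator}
Take the parameters of Theorem~\ref{thm:codes} for accuracy $\varepsilon/2$. The
first $N+1$ clean points define $Q_a$ for every integer array $a$. Each $Q_a$ has
a positive bounded density $q_a$, and their second moments are bounded uniformly
in $a$. Give the arrays the prior probability
\[
 \pi(a)=\prod_{i,\beta}\tfrac13\,2^{-|a_{i\beta}|}.
\]
Add independent standard Gaussian noise to
$n'=\lceil4N|\mathcal B|/\varepsilon\rceil$ further clean points. This gives
independent $Y^{(1)},\dots,Y^{(n')}\sim P_1$. Define
\[
 \pi_j(a)\propto\pi(a)\prod_{i\le j}q_a(Y^{(i)}),\qquad
 \widehat Q_j=\sum_a\pi_j(a)Q_a,\qquad
 \widehat P=\frac1{n'}\sum_{j=0}^{n'-1}\widehat Q_j .
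\]
This uses no latent vectors, and $N+1+n'\le(2k)^{C\lambda\ell^3}$.

\step{Step 2: comparison with any array}
Condition on the first $N+1$ points. Convexity and the chain rule for relative
entropy give, for every array $a$,
\[
 n'\,\E\,\KL(P_1\|\widehat P)\le\sum_{j<n'}\E\,\KL(P_1\|\widehat Q_j)
 =\KL\Bigl(P_1^{\otimes n'}\Bigm\|\sum_{a'}\pi(a')Q_{a'}^{\otimes n'}\Bigr)
 \le\log\frac1{\pi(a)}+n'\,\KL(P_1\|Q_a).
\]
The last step keeps only the term $a'=a$.

\step{Step 3: the unseen array}
The inequality holds for all $a$ at once, so we may insert $a^\ast$ and take
expectations. Unbiased rounding preserves the mean absolute value, so
$\E|a^\ast_{i\beta}|=\E|H_\beta(g)|\le1$. Therefore
$\E\log(1/\pi(a^\ast))\le N|\mathcal B|\log6$, and
\[
 \E\,\KL(P_1\|\widehat P)\le\frac{2N|\mathcal B|}{n'}+\frac\varepsilon2
 \le\varepsilon .
\]
The score bound follows from \eqref{eq:verdu}.\qed

\subsection{Proof of Corollary~\ref{cor:mix} (mixtures)}

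Use the parameters of Theorem~\ref{thm:codes} for accuracy $\varepsilon^2$, and
put $A=N|\mathcal B|$. Draw $n_1=\lceil2K(N+1)/\varepsilon^2\rceil$ clean points.
List the laws $Q_a$ built from every ordered $(N+1)$-tuple of these points and
every integer array with $\sum|a_{i\beta}|\le A/\varepsilon$.

Consider a component of weight at least $\varepsilon/K$. By Chebyshev's
inequality it supplies $N+1$ points with probability at least $1-\varepsilon$.
Given the component labels, its first $N+1$ points are independent draws from it.
By Markov's inequality their array $a^\ast$ is admissible with probability at
least $1-\varepsilon$. Theorem~\ref{thm:codes} and Pinsker's inequality now show
that the expected total variation distance from the diffused component to the
list is at most $3\varepsilon$. The lighter components have total weight at most
$\varepsilon$.

Form all mixtures of $K$ listed laws whose weights are multiples of
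$1/\lceil K/\varepsilon\rceil$. The best is at expected distance $O(\varepsilon)$
from $P_1$. Their number $M$ satisfies
\[
 \log M\le K\bigl[(N+1)\log n_1+A\log(3A/\varepsilon)+\log(3K/\varepsilon)\bigr].
\]
Given $n_2$ fresh draws from $P_1$, the minimum-distance estimate selects a
candidate whose expected distance is at most three times the best distance plus
$C\sqrt{\log(2M)/n_2}$ \cite[Ch.~6]{dl}. Take
$n_2=\lceil\varepsilon^{-2}\log(2M)\rceil$, and divide $\varepsilon$ by an absolute
constant.\qed

\section{Proofs of the lower bounds}\label{app:lower}

\begin{roadmap}
Both sample lower bounds append a random Gaussian field to a fixed encoding of a
latent point. With few samples the field looks like independent noise
(Lemma~\ref{lem:field}). It still changes the diffused law, because a noisy view
locates the latent point well enough to predict the field. The barrier for
denoisers is a separate information count.
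\end{roadmap}

\subsection{A hidden field cannot be seen from few points}

Identify $\Cx$ with $\R^2$, and pad vectors with zeros to reach dimension $d$. Let
$\zeta$ be a random point and $E$ a fixed map into a Euclidean space. Let $F$ be a
random field with values in $\Cx^r$, independent of $\zeta$. Its coordinates are
independent centered circular complex Gaussian fields with covariance $\kappa$,
where $\kappa(\zeta,\zeta)=1$. Fix $B>0$. Let $P^F$ be the law of
$(E(\zeta),BF(\zeta))$ given $F$. Let $P^\circ$ be the law of $(E(\zeta),B\xi)$,
where $\xi$ is an independent standard complex Gaussian vector.

\begin{lemma}\label{lem:field}
Suppose a class contains $P^\circ$. Suppose also that, with probability at least
$0.9$, it contains $P^F$ and $\TV(P^F_{\sigma^2},P^\circ_{\sigma^2})>\frac12$. Then
learning the class at level $\sigma$ requires
$n\ge\frac1{10}(r\,\E|\kappa(\zeta,\zeta')|^2)^{-1/2}$, where $\zeta'$ is an
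independent copy of $\zeta$.
\end{lemma}

\begin{proof}
The event $\TV(\widehat P,P^\circ_{\sigma^2})\le\frac14$ has probability at least
$\frac23$ under $P^\circ$. Under $P^F$, averaged over $F$, it has probability at
most $\frac13+\frac1{10}$. So the two laws of the sample are at distance at least
$\frac15$.

Condition on $\zeta_1,\dots,\zeta_n$ and let $K=(\kappa(\zeta_i,\zeta_j))_{ij}$. The
second blocks of the sample form $r$ independent Gaussian vectors, with covariance
$B^2K$ in one case and $B^2I$ in the other. If $|K-I|\le\frac12$, their relative
entropy is $r(\operatorname{tr}(K-I)-\log\det K)\le r|K-I|^2$. By Pinsker's
inequality their distance is at most $2\sqrt r\,|K-I|$, and this bound is trivial
if $|K-I|>\frac12$. Averaging gives
$\frac15\le2n(r\,\E|\kappa(\zeta,\zeta')|^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (lower bound)}

Set $\sigma=1$, $u=k/\lambda\ge\log^2k$, $r=\lfloor k/4\rfloor$,
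$p=\lceil c_0\lambda\log u\rceil$ and $q=\lfloor r/p\rfloor$, with $c_0$ a small
absolute constant. Limits below are as $k\to\infty$, uniformly in $\lambda$. For
large $k$ we have $p\le2c_0\lambda\log u$ and $q\ge r/(2p)\ge\sqrt u$.

\step{Step 1: the generators}
Let $\Phi$ be the Gaussian distribution function and put
$z_j=\exp(2\pi\mathrm i\,\Phi(g_j))$ for $j\le pq$. These are independent uniform
phases, and $g\mapsto z$ is $3$-Lipschitz. Split $z$ into blocks
$z^{(1)},\dots,z^{(p)}\in\Cx^q$. Let $S\in\Cx^r\otimes(\Cx^q)^{\otimes p}$ have
independent standard complex Gaussian entries, and put
\[
 F(z)=q^{-p/2}S[\,\cdot\,,z^{(1)},\dots,z^{(p)}],\qquad
 \kappa(z,w)=\prod_{j=1}^p\frac{\ip{z^{(j)}}{w^{(j)}}}q .
\]
Let $\|S\|$ be the largest absolute value of $S$ on unit vectors. It is at most
twice the maximum over a product of $\frac1{2(p+1)}$-nets of the $p+1$ unit
spheres. That product has at most $(4p+5)^{4r}$ points, so
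$\|S\|\le C\sqrt{k\log k}$ with probability tending to one. On this event,
changing one block at a time gives
\[
 |F(z)-F(w)|\le\|S\|\sqrt{p/q}\,|z-w|\le C_1p\sqrt{\log k}\,|z-w|
\]
for all vectors of phases $z,w$, with $C_1\ge1$. Take $E(z)=Az$, where
$A=\sqrt\lambda/6$, and $B=A/(C_1p\sqrt{\log k})$. Then $B\le1$ for large $k$. Both
$P^F$ and $P^\circ$ have $\sqrt\lambda$-Lipschitz generators with at most $k$ latent
and $k$ ambient coordinates.

\step{Step 2: the field survives the noise}
Write $(Y',Y'')$ for the two blocks of a noisy view, and put
$\widehat z_j=Y'_j/|Y'_j|$. The phases $\omega_j=z_j\overline{\widehat z_j}$ are
independent and identically distributed, with a real mean $\varrho$. The inequality
$|w/|w|-1|\le2|w-1|$ gives
\[
 1-\varrho=\tfrac12\E|\omega_j-1|^2\le4/A^2=144/\lambda\le\tfrac12 .
\]
Hence $\varrho^{2p}\ge e^{-576p/\lambda}\ge u^{-1/4}$ if $c_0$ is small. Moreover
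$\E\kappa(z,\widehat z)=\varrho^p$, and
\[
 \E|\kappa(z,\widehat z)|^2=\Bigl(\varrho^2+\frac{1-\varrho^2}q\Bigr)^p
 \le\varrho^{2p}\exp\frac{Cp}{\lambda q}=(1+o(1))\varrho^{2p}.
\]
So $\kappa(z,\widehat z)/\varrho^p\to1$ in probability.

Consider the statistic $\operatorname{Re}\ip{Y''}{F(\widehat z)}$, with $F$ random.
Given $(z,\widehat z)$, it is a sum of $r$ independent terms of bounded variance.
Each has mean $B\operatorname{Re}\kappa(z,\widehat z)$ under $P^F_1$ and mean zero
under $P^\circ_1$. Since $\log k\le\sqrt u$,
\[
 rB^2\varrho^{2p}\ge\frac{c\,u^{3/4}}{\log^2u\,\log k}\longrightarrow\infty .
\]
By Chebyshev's inequality, comparing the statistic with $rB\varrho^p/2$ has
vanishing error under both laws, on average over $F$. Hence
$\TV(P_1^F,P_1^\circ)\to1$ in probability.

\step{Step 3: conclusion}
For independent $z,z'$ we have $\E|\kappa(z,z')|^2=q^{-p}$. Lemma~\ref{lem:field}
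gives $\log n\ge\frac{c_0}4\lambda\log^2u-\log(10\sqrt k)$. The second term is
negligible: $\lambda\log^2u\ge\frac14\log^2k$ if $\lambda\le\sqrt k$, and
$\lambda\log^2u\ge\sqrt k$ otherwise.\qed

\subsection{Proof of Proposition~\ref{prop:barrier} (barriers for unconditional
denoisers)}

\step{Step 1: a Lipschitz version of $\Gamma$}
Let $\delta=10^{-3}/(\Delta+1)$ and $\chi(t)=\min\{|t|/\delta,1\}$. Take independent
$g\sim N(0,I_{d/2})$ and $g'\sim N(0,I_d)$. Let $\mathcal N_j$ be the inputs read by
output $j$, and set
\[
 \alpha_j=\chi(g_j')\prod_{i\in\mathcal N_j}\chi(g_i),\qquad
 X_j=\alpha_j\Gamma_j(\sgn g),\qquad X'_j=\alpha_j\sgn g'_j .
\]
The factor $\alpha_j$ vanishes wherever an input of $\Gamma_j$ changes sign. So $X_j$
is $1/\delta$-Lipschitz in each of its at most $\Delta+1$ variables. Each variable
enters at most $\Delta$ coordinates, so $X$ is $(\Delta+1)/\delta$-Lipschitz. Let $P_0$
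be its law. The vector $\alpha$ is independent of all the signs, and
$\Pr(\alpha_j\ne1)\le10^{-3}$.

\step{Step 2: a gap in Bayes risk}
Let $Y_s,Y'_s$ be the noisy views of $X,X'$, and let $e(s),e'(s)$ be their minimum
mean squared errors. Put $s_0=\frac1{20}$. Revealing $\sgn g$ first gives
\[
 I(X;Y_{s_0})\le\frac d2\log2+\frac{\E|X-\Gamma(\sgn g)|^2}{2s_0}\le0.36\,d .
\]
The bits $\sgn g'_j$ are independent. Each agrees with the sign of the
corresponding coordinate of $Y'_{s_0}$, except with probability at most
$10^{-3}+e^{-10}$. By Fano's inequality, $I(X';Y'_{s_0})\ge0.68\,d$. The identity
$I(X;Y_{s_0})=\frac12\int_{s_0}^\infty e(s)s^{-2}ds$ of \cite{gsv} now yields
\[
 \frac12\int_{s_0}^\infty\frac{e'(s)-e(s)}{s^2}\,ds\ge0.3\,d .
\]
Since $e'\le d$, the range $s>5$ contributes at most $0.1\,d$. The remaining range
has weight at most $10$. So $e'(s)-e(s)\ge d/50$ for some $s\in[\frac1{20},5]$.

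\step{Step 3: the two claims}
For any $f$ we have $\E|X-f(Y_s)|^2=e(s)+\E|f(Y_s)-m_s(Y_s)|^2$. In part~1, $X$ and
$X'$ have the same moments up to order $2J$. A field of degree at most $J$ then has
the same risk for both, and that risk is at least $e'(s)$.

In part~2, clip $f$ to $[-1,1]^d$, which does not increase its error. Given a string
$w$, draw $\alpha$ and $Z$, set $x_j=\alpha_jw_j$, and accept with probability
$|x-f(x+\sqrt sZ)|^2/(4d)$. A uniform $w$ is accepted with probability at least
$e'(s)/(4d)$. An output of $\Gamma$ is accepted with probability at most
$(e(s)+d/100)/(4d)$.\qed

\subsection{Proof of Proposition~\ref{prop:poincare} (a Poincar\'e inequality is not
enough)}

By scaling, take $\sigma^2=\delta=10^{-6}$. Let $M=\lfloor c_0d/\log d\rfloor$, with
$c_0$ small.

\step{Step 1: a lattice with many short vectors and no very short one}
Pick a prime $p\in(M,2M]$, put $h=\lfloor M/(2\log_2p)\rfloor$, and let
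\[
 \mathcal L=\Bigl\{w\in\mathbb Z^M:\ \sum_{j=1}^Mw_j\,j^t\equiv0\pmod p
 \ \text{ for }0\le t<h\Bigr\}.
\]
By the Vandermonde determinant, a nonzero $w\in\mathcal L$ has more than $h$ nonzero
entries or is a multiple of $p$. So $|w|^2\ge h$.

The cosets of $\mathcal L$ split $\{\pm1\}^M$ into at most $p^h\le2^{M/2}$ classes. Draw
$v$ uniformly from the cube and $v'$ uniformly from the class of $v$. Then $v'$ is
also uniform. The law $\pi$ of $w=v-v'\in\mathcal L$ is symmetric and has covariance at
most $4I$. Each of its atoms has mass at most
$\E[1/|\text{class of }v|]\le2^{-M/2}$.

\step{Step 2: the laws}
Let $\zeta$ be uniform on the torus $(\R/2\pi\mathbb Z)^M$, and put
$\kappa(\zeta,\zeta')=\E_\pi\cos\ip w{\zeta-\zeta'}$. Draw $w_1,\dots,w_{M'}$
independently from $\pi$, with $M'=\lceil CM\log M\rceil$. The matrix with these rows is
a difference of two matrices of independent signs, so its operator norm is
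$O(\sqrt{M'})$ with high probability \cite{vershynin}. Hoeffding's inequality on a grid of
mesh $c/M$ shows that, with high probability,
\begin{equation}\label{eq:unif}
 \Bigl|\frac1{M'}\sum_j\cos\ip{w_j}{\zeta-\zeta'}-\kappa(\zeta,\zeta')\Bigr|\le\delta
 \quad\text{for all }\zeta,\zeta' .
\end{equation}
Fix rows with both properties. Take $r=B=1$ and
\[
 E(\zeta)=(e^{\mathrm i\ip{w_j}\zeta})_{j\le M'},\qquad
 F(\zeta)=\sum_w\sqrt{\pi(w)}\,\xi_w\,e^{\mathrm i\ip w\zeta},
\]
with independent standard complex Gaussians $\xi_w$. The real dimension $2M'+2$ is at
most $d$ if $c_0$ is small.

The derivative of $F$ at $\zeta$ in a unit direction $y$ is Gaussian with variance at
most $4$. Its canonical metric is at most $2|y-y'|+4\sqrt M\,|\zeta-\zeta'|$. Dudley's
inequality \cite{vershynin} and Markov's inequality show that $F$ is
$C\sqrt{M\log M}$-Lipschitz with probability at least $0.99$.

Any function of $(E(\zeta),F(\zeta))$ is invariant under the shifts of $\zeta$ by
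$(2\pi j^t/p)_{j\le M}$ for $t<h$. Its Fourier series is therefore supported on
$\mathcal L$. So its variance is at most $1/h$ times its mean squared gradient in $\zeta$.
By the chain rule, $P^F$ has Poincar\'e constant $O(M\log M/h)=O(\log^2d)$. The same bound
holds for the law of $E(\zeta)$, and hence for the product law $P^\circ$.

\step{Step 3: the field survives the noise}
Given a noisy view $(Y',Y'')$, let $\widehat\zeta$ minimize $|Y'-E(\cdot)|$. With
probability $1-o(1)$,
\[
 |E(\widehat\zeta)-E(\zeta)|^2\le4|Y'-E(\zeta)|^2\le12\delta M' .
\]
Then \eqref{eq:unif} gives $1-\kappa(\zeta,\widehat\zeta)\le7\delta$. In that case, under
$P^F_\delta$ with $F$ random, $|Y''-F(\widehat\zeta)|^2$ has conditional mean at most
$16\delta$. So it exceeds $\sqrt\delta$ with probability at most $16\sqrt\delta+o(1)$.
Under $P^\circ_\delta$, the block $Y''$ is independent of $F(\widehat\zeta)$ and has density
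at most $1/\pi$. The same quantity is then below $\sqrt\delta$ with probability at most
$\sqrt\delta$. By Markov's inequality, $\TV(P^F_\delta,P^\circ_\delta)>\frac12$ with
probability at least $0.95$ for large $d$.

Finally, $\E\kappa(\zeta,\zeta')^2=\sum_w\pi(w)^2\le2^{-M/2}$. Lemma~\ref{lem:field} gives
$n\ge2^{M/4}/10$.\qed

\end{document}
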